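# Orthogonal Tensor Decomposition from a Single Sketch of Optimal Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal CP decomposition is the main computational step in spectral learning, and linear sketches allow it to be carried out without storing the tensor. We determine how long such a sketch must be. For an $n\times n\times n$ tensor with $k$ orthogonal components and noise of Frobenius norm at most $\sigma$, one sketch of length $O(nk+n\sigma^2/\epsilon^2)$ suffices to recover every component to accuracy $\epsilon$ in polynomial time, under standard spectral conditions on the noise. The bound involves no eigengap, condition number or logarithmic factor, and the same sketch serves all iterations. We prove a matching lower bound for arbitrary linear sketches and decoders. At polylogarithmic cost in length and noise tolerance, we also obtain fast rank-1 updates and a decoder without semidefinite programming.

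## 1 Introduction

Many latent variable models can be learned by whitening a third-order moment tensor and splitting it into orthogonal rank-1 terms [2]. The tensor has $n^3$ entries and is usually accumulated from a stream of samples. It is therefore natural to keep only a linear sketch of it.

Wang, Tung, Smola and Anandkumar [1] analyzed the robust tensor power method in this setting. Suppose the eigenvalues are of order one, with minimum gap $\Delta=O(1/k)$. Their main theorem allows noise of spectral norm $\epsilon=O(1/n)$. It requires an independent sketch for each of $\tilde O(k^2)$ contractions, each of length
$$b\asymp n^2k+\frac{nk}{\epsilon^2\Delta^2}.\tag{1}$$
The second term is printed in [1] without the factor $n$. The proof there applies a coordinatewise error bound to a Euclidean norm, which costs this factor. Theorem 3 below, with $k=\lambda_1=\sigma=1$ and $\epsilon=1/n$, shows that the factor cannot be avoided.

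This paper makes four contributions.

**A single short sketch:** The total length is reduced to $O(nk+n\sigma^2/\epsilon^2)$, where $\sigma$ bounds the Frobenius norm of the noise alone. Eigenvalues may coincide or differ by arbitrary factors. No fresh randomness is used between contractions, and noise of spectral norm of order $\lambda_{\min}/\sqrt n$ is tolerated.

**Stable recovery from $O(nk)$ measurements:** The main new tool is a semidefinite rounding procedure that loses only a constant factor under arbitrary noise. It gives a polynomial-time estimate with Frobenius error $O(\sigma)$ from $O(nk)$ measurements, for every $k\le n$.

**A matching lower bound:** Every linear sketch needs length $\Omega(n\sigma^2/\epsilon^2)$. It also needs length $\Omega(nk)$ once eigenvalues as large as $n\epsilon$ are allowed, as they are in the regime of [1].

**Fast updates and decoding:** The optimal sketch is dense, and its decoder has a large polynomial running time. A second construction, longer by polylogarithmic factors, absorbs a rank-1 term in time nearly linear in its length and decodes much faster.

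**Related Works:** Wang and Anandkumar [3] gave a gap-free analysis of the noisy power method. It needs contraction errors $O(\lambda_{\min}/n)$ along the components, so with the sketch bounds of [1] it still calls for length $\Omega(n^2k)$. Song, Woodruff and Zhang [4] replace sketching by importance sampling, which needs access to the entries. The method of Deng, Song and Yin [5] uses $\tilde O(n^3)$ space.

Shah, Rao and Tang [6] recover *noiseless* low-rank tensors from $O(nk)$ measurements of a few random contractions. We take from them the idea of contracting one mode before measuring. The streaming algorithms of [7, 8] apply to more general tensors and give Frobenius error guarantees in space $O(nk)+\mathrm{poly}(k)$. They store a core of size at least $k^3$, which gives no compression in the whitened case $k=n$. Our condition on the unfolding of the noise is the one used by Ma, Shi and Steurer [9] with full access to the tensor. They also handle weaker sum-of-squares conditions, and we do not improve on that tolerance.

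Several techniques are borrowed. Iterating with approximate projections follows model-based compressed sensing [10]. Our semidefinite program has the form used in quantum hypothesis testing [11]. The quadratic forms that locate components are versions of the quadratic pseudospectrum [12]. The lower bound follows the Gaussian channel approach of [13].

## 2 Preliminaries

**Tensors and norms.** We use the contraction notation $A(I,u,u)$ and $A(I,I,G)$ of [1]. The spectral norm $\|A\|$ is the maximum of $A(x,y,z)$ over unit vectors, and the nuclear norm $\|A\|_*$ is its dual. The first mode unfolding is $A_{(1)}$. For an $n\times n\times n$ tensor,
$$\|A\|\le\|A_{(1)}\|\le\sqrt n\,\|A\|,\qquad \|A\|_F\le\sqrt n\,\|A_{(1)}\|.\tag{2}$$

**The recovery problem.** The parameters $n,k,\sigma,\epsilon,\lambda_{\min},\lambda_{\max}$ are known, with $0<\epsilon\le\min(\sigma,\lambda_{\min})$. The input is
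$$\bar T=T+E,\qquad T=\sum_{i=1}^k\lambda_iv_i^{\otimes3},\qquad \|E\|_F\le\sigma.$$
Here the $v_i\in\mathbb R^n$ are orthonormal, $\lambda_i\in[\lambda_{\min},\lambda_{\max}]$, and $E$ is symmetric. The input is fixed before the sketch is drawn. It is *admissible* if
$$\|E\|\le c_0\epsilon,\qquad \|E_{(1)}\|\le c_0\lambda_{\min}.\tag{3}$$
A list of $k$ pairs $(\hat\lambda_i,\hat v_i)$ is an *$\epsilon$-decomposition* if, after reordering,
$$\|\hat v_i-v_i\|\le\frac{\epsilon}{\lambda_i},\qquad|\hat\lambda_i-\lambda_i|\le\epsilon,\qquad\Big\|T-\sum_i\hat\lambda_i\hat v_i^{\otimes3}\Big\|\le\epsilon.\tag{4}$$

**Conventions.** A *Gaussian* matrix with $s$ columns has independent $N(0,1/s)$ entries. A Gaussian map into $\mathbb R^m$ has independent $N(0,1/m)$ entries. We fix
$$\gamma=10^{-9},\qquad\beta=100\gamma,\qquad c_0=\gamma/4,\qquad\eta=\epsilon/1000,$$
without trying to optimize them. The letters $C,c$ denote positive absolute constants that may change between occurrences. Running times count real arithmetic operations, with eigendecompositions and scalar root finding treated as exact. The notation $\tilde O$ hides powers of $\log(2n\lambda_{\max}/\epsilon)$.

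## 3 Tensor decomposition from a single sketch

The decoder first estimates $T$ in Frobenius norm. It then subtracts this estimate from the remaining measurements, so that their error scales with the noise rather than the signal. Finally it extracts the components by a projected power method.

### 3.1 Building the sketch

Let $\delta$ be the failure probability and $r=\lceil C\log(n/\delta)\rceil$. Draw a Gaussian $G\in\mathbb R^{n\times r}$, and put
$$\bar X=\bar T(I,I,G)=X+F,\qquad X=\sum_{i=1}^kv_i\otimes v_i\otimes a_i,\qquad a_i=\lambda_iG^\top v_i.$$
Independently draw Gaussian maps $S_1,S_2,S_3$ into $\mathbb R^{ns}$ and a Gaussian $\Omega\in\mathbb R^{n^2\times s}$. The sketch is
$$S_1\bar X,\qquad Z=\bar T_{(1)}\Omega,\qquad S_2\bar X,\qquad S_3\bar T.\tag{5}$$
It is linear in $\bar T$ and has length $4ns$.

The points $a_i$ are well separated, and they lie in a space small enough to search. Let $\mathcal N\subset\mathbb R^r$ consist of $0$ and points of norm at least $\lambda_{\min}/2$. We require that every $a$ with $\frac34\lambda_{\min}\le\|a\|\le2\lambda_{\max}$ lie within $\gamma\|a\|$ of $\mathcal N$. Cubic lattices on dyadic shells give such a set of size $2^{O(r)}\log(2\lambda_{\max}/\lambda_{\min})$. Let $\mathcal W$ be a $\frac12$-net of the unit sphere of $\mathbb R^r$, of size $2^{O(r)}$.

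### 3.2 Rounding by a semidefinite program

The following procedure takes an estimate $Y$ of $X$ and a bound $\xi$ on its Frobenius error. It assigns the directions of $\mathbb R^n$ fractionally to points of $\mathcal N$.

**Algorithm 1:** $\mathrm{Round}(Y,\xi)$

1. Over matrices $P_a\succeq0$ with $\sum_{a\in\mathcal N}P_a=I$, maximize to additive accuracy $\xi^2$ the function
$$\Gamma_Y(P)=\sum_{a\in\mathcal N}\big\langle P_a,\;2Y(I,I,a)-\|a\|^2I\big\rangle.$$
2. For $z\in\mathcal N\setminus\{0\}$, let $B_z=\{a\in\mathcal N:\|a-z\|\le\|z\|/20\}$ and $Q_z=\sum_{a\in B_z}P_a$. Among the $z$ with $\|Q_z\|\ge3/4$, select a maximal family with pairwise disjoint $B_z$.
3. For each selected $z$, let $u_z$ be a top unit eigenvector of $Q_z$, and let $b_z=Y(u_z,u_z,I)$.
4. Return the pairs $(u_z,b_z)$ with $\|b_z\|>\xi/\sqrt k$.

With the returned pairs we associate
$$\hat X=\sum_zu_z\otimes u_z\otimes b_z,\qquad\mathcal U=\Big\{\sum_zx_z\otimes u_z\otimes u_z:\ x_z\in\mathbb R^n\Big\}.$$

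### 3.3 Estimating the signal

Rounding turns a Frobenius error $\xi$ into a nuclear norm error $O(\sqrt k\,\xi)$. A convex program then turns that into a Frobenius error $\xi/2$.

**Algorithm 2:** Frobenius recovery

1. Set $Y=0$ and $\xi=2\sqrt k\,\lambda_{\max}$.
2. While $\xi>72\sigma$, obtain $\hat X$ from $\mathrm{Round}(Y,\xi)$. Over $n\times n$ matrices $M_w$, minimize $\sum_{w\in\mathcal W}\|M_w\|_*$ to additive accuracy $\xi$, subject to
$$\Big\|S_1\Big(\hat X+\sum_wM_w\otimes w\Big)-S_1\bar X\Big\|\le5\sigma.$$
Set $Y=\hat X+\sum_wM_w\otimes w$ and halve $\xi$.
3. Obtain $\mathcal U$ from $\mathrm{Round}(Y,\xi)$. Return $Y$ and $T_0=\arg\min_{M\in\mathcal U}\|M_{(1)}\Omega-Z\|_F$.

### 3.4 Projected tensor power method

The last two blocks of (5) give the corrected estimates
$$\tilde X=Y+S_2^\top S_2(\bar X-Y),\qquad\tilde T=T_0+S_3^\top S_3(\bar T-T_0).$$
For $a\in\mathbb R^r$, define
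$$q_a(x)=\|Z^\top x\|^2-2\tilde X(x,x,a)+(1+\beta)\|a\|^2\|x\|^2,\qquad K_a=\{x:q_a(x)\le15\beta\|a\|^2\}.$$
Call $a$ *accepted* if $\min_{\|x\|=1}q_a(x)\le3\beta\|a\|^2$. We will see that $K_a$ is then a convex set that isolates one component. Projecting onto it takes the place of deflation.

**Algorithm 3:** Projected power method

1. For each accepted $a\in\mathcal N\setminus\{0\}$, start from a unit minimizer $u$ of $q_a$. Repeat $\lceil\log(\lambda_{\max}/\eta)\rceil$ times: compute $y=\tilde T(I,u,u)$, and replace $u$ by the Euclidean projection of $y/\|y\|$ onto $K_a$. Record the final $u$ and $\hat\lambda=\|\tilde T(I,u,u)\|$.
2. Keep a maximal subfamily $(\hat\lambda_i,u_i)$ whose vectors have mutual distances greater than $1/2$.
3. Find vectors $w_i$ with $\|w_i-u_i\|\le7\eta/\hat\lambda_i$ and $\|[w_1,\dots,w_k]\|\le3/2$. Return $\hat\lambda_i$ and $\hat v_i=w_i/\|w_i\|$.

## 4 Error analysis

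All proofs are in the appendices. In Theorems 1 and 2, $e^{-n}\le\delta\le1/2$.

### 4.1 Recovery in Frobenius norm

The first result does not assume (3).

**Theorem 1.** *Let $s\ge C(k+\log(1/\delta))$. With probability at least $1-\delta/2$, Algorithm 2 returns $Y$ and a tensor $T_0$ of CP rank $O(k)$ with*
$$\|Y-X\|_F\le72\sigma,\qquad\|T_0-T\|_F\le C\sigma.$$
*It uses only the first two blocks of (5), and runs in time polynomial in $n$, $s$, $1/\delta$ and $\log(2\lambda_{\max}/\epsilon)$.*

### 4.2 Recovery of every component

By (2), admissible noise has Frobenius norm at most $\min(n\epsilon,\sqrt n\lambda_{\min})$. From now on we therefore assume $\sigma\le\min(n\epsilon,\sqrt n\lambda_{\min})$.

**Theorem 2 (main theorem).** *Let $s=\lceil C(k+\log(1/\delta)+\sigma^2/\epsilon^2)\rceil$, so that the sketch (5) has length*
$$O\Big(nk+n\log\frac1\delta+\frac{n\sigma^2}{\epsilon^2}\Big).$$
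*For every admissible input, Algorithms 2 and 3 return an $\epsilon$-decomposition with probability at least $1-\delta$. The running time is polynomial in $n$, $1/\delta$ and $\log(2\lambda_{\max}/\epsilon)$.*

The second condition in (3) is needed only for efficiency. Without it, the same sketch can be decoded by exhaustive search (Appendix A.4).

### 4.3 Lower bound

**Theorem 3.** *Let $n$ exceed an absolute constant, and let $\epsilon\le\lambda_{\min}/100$. Consider a random linear sketch of length $m$ and any decoder. Suppose that on every admissible input, with probability at least $2/3$, the decoder returns $k$ vectors satisfying the first bound in (4). Then $m\ge cn\sigma^2/\epsilon^2$. If $\lambda_{\max}\ge n\epsilon$, then*
$$m\ge c\,(nk+n\sigma^2/\epsilon^2).$$

The sketch (5) does not depend on $\lambda_{\max}$. For constant $\delta$, its length is thus optimal up to a constant factor. We do not prove the $nk$ lower bound for inputs restricted to $\lambda_{\max}<n\epsilon$.

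### 4.4 Fast updates and decoding

**Theorem 4.** *Put $m=nk+n\sigma^2/\epsilon^2$ and $d=k+\sigma^2/\lambda_{\min}^2$. There is a linear sketch of length $\tilde O(m)$ to which a rank-1 tensor can be added in time $\tilde O(m)$, with the following property. For every admissible input with $\|E_{(1)}\|\le c\lambda_{\min}/\log^4(2n)$, an $\epsilon$-decomposition is computed from the sketch with probability at least $0.9$, in time*
$$\tilde O(km+nd^2+k^2d^3).$$

In the regime of (1) we may take $\sigma=O(1)$, so $d=O(k)$. The decoding time is then within the $\tilde O(k^2b)$ time of [1], with $b$ as in (1).

## 5 Conclusion

The sketch length needed for orthogonal tensor decomposition is $\Theta(nk+n\sigma^2/\epsilon^2)$, and a polynomial-time decoder attains it. Our results remove the independence assumption of [1] by changing both the sketch and the decoder. They do not decide whether the original algorithm of [1] can reuse its sketch. It would also be useful to combine the exact length of Theorem 2 with the speed of Theorem 4.

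## Appendix A. Proofs

Extend $v_1,\dots,v_k$ to an orthonormal basis of $\mathbb R^n$. Put $\lambda_j=0$ and $a_j=0$ for $j>k$, and write $\alpha_j=\|a_j\|$.

### A.1 Concentration bounds

We use the following standard facts [14, 15, 16]. Here $\Omega$ is Gaussian with $s$ columns, and $S$ is a Gaussian map into $\mathbb R^m$.

* **(G1)** For a fixed matrix $A$, with probability at least $1-2e^{-s/2}$,
$$\|A\Omega\|_F\le2\|A\|_F,\qquad\|A\Omega\|\le2\|A\|+\|A\|_F/\sqrt s.$$
* **(G2)** If $s\ge C(D+\log(1/\delta'))$, then with probability at least $1-\delta'$, $\Omega^\top$ preserves all norms on a fixed $D$-dimensional subspace up to a factor $1\pm\gamma/3$.
* **(G3)** If a subset $K$ of the unit sphere has Gaussian width $w(K)$, then $\inf_{H\in K}\|SH\|\ge(\sqrt{m-1}-w(K)-t)/\sqrt m$ with probability at least $1-e^{-t^2/2}$.
* **(G4)** A third-order tensor $W$ with sides $O(n)$ and independent $N(0,1)$ entries has $\mathbb E\|W\|\le C\sqrt n$ and $\Pr[\|W\|>C\sqrt n+t]\le e^{-t^2/2}$.

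**Lemma 1.** *With probability at least $1-\delta/20$, we have $\|F\|_F\le2\sigma$, $\|F_{(1)}\|\le2\|E_{(1)}\|$, and*
$$|\alpha_i^2-\lambda_i^2|\le\gamma\lambda_i^2,\qquad\|a_i-a_j\|\ge\tfrac12\max(\alpha_i,\alpha_j)\quad(i\ne j).\tag{6}$$

*Proof.* The Frobenius bound is (G1). Applying (G2) to the span of each pair $v_i,v_j$ gives $|\langle G^\top v_i,G^\top v_j\rangle-\mathbf 1_{i=j}|\le\gamma$, which implies (6).

Let $\nu=\|E_{(1)}\|$, which we may assume positive. Let $E_l$ be the slices of $E$, so that $\|\sum_lE_l^2\|=\nu^2$. Then $F_{(1)}F_{(1)}^\top=r^{-1}\sum_{t\le r}M_t^2$, where the $M_t$ are independent copies of $M=\sum_lg_lE_l$ with standard normal $g_l$.

By Wick's formula, $\mathbb EM^{2p}$ is a sum over $(2p-1)!!$ pairings, and each term has norm at most $\nu^{2p}$ [17]. To see this, give each pair its own tensor factor $\mathbb R^n$. The term becomes a product of $2p$ operators, each equal to $\sum_lE_l\otimes e_l$ or its transpose, tensored with identities. Each operator has norm $\nu$.

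Summing the exponential series gives $\|\mathbb E\exp(M^2/4\nu^2)\|\le\mathbb Ee^{g_1^2/4}=\sqrt2$. The matrix Laplace transform bound [18] now gives
$$\Pr\Big[\Big\|\sum_tM_t^2\Big\|\ge4\nu^2r\Big]\le ne^{-r}\,\big\|\mathbb E\exp(M^2/4\nu^2)\big\|^r\le ne^{-r/2}.\qquad\square$$

**Lemma 2.** *Let $S$ be a Gaussian map from tensors with sides $O(n)$ into $\mathbb R^{ns}$, where $s\ge C$. Each of the following holds with probability at least $1-\delta/20$.*

*(a) For all $H$, $\|H\|_F\le2\|SH\|+C\|H\|_*/\sqrt s$.*

*(b) For a fixed $R$, $\|S^\top SR-R\|\le C\|R\|_F/\sqrt s$.*

*Proof.* (a) Let $K=\{H:\|H\|_F=1,\ \|H\|_*\le c\sqrt s\}$. By duality and (G4), $w(K)\le\sqrt{ns}/8$ for small $c$. Thus (G3) gives $\|SH\|\ge1/2$ on $K$. A nonzero tensor that is not a multiple of an element of $K$ has $\|H\|_F<\|H\|_*/(c\sqrt s)$.

(b) Normalize $\|R\|_F=1$. The tensor $S^\top SR$ has the law of
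$$\|SR\|^2R+\frac{\|SR\|}{\sqrt{ns}}\big(W-\langle W,R\rangle R\big),$$
where $W$ is standard Gaussian and independent of $SR$. Since $\delta\ge e^{-n}$, with the required probability we have $|\|SR\|^2-1|\le C/\sqrt s$ and $\|W\|+|\langle W,R\rangle|\le C\sqrt n$. The claim follows because $\|R\|\le1$. $\square$

### A.2 Analysis of rounding

**Lemma 3.** *Assume (6) and $\|Y-X\|_F\le\xi$. Then $\mathrm{Round}(Y,\xi)$ returns $O(k)$ pairs, and*
$$\|\hat X-X\|_*\le C\sqrt k\,\xi,\qquad\min_{M\in\mathcal U}\|M-T\|_F\le C\xi.$$

*Proof.* Put $p_{aj}=v_j^\top P_av_j$, so that $\sum_ap_{aj}=1$ for each $j$. Let
$$N_j=\{a\in\mathcal N:\|a-a_j\|\le\alpha_j/100\}.$$
For $j>k$ we have $N_j=\{0\}$. By (6), the sets $N_1,\dots,N_k,\{0\}$ are disjoint. Let $a_j^*$ be a point of $\mathcal N$ nearest to $a_j$, so that $\|a_j^*-a_j\|\le\gamma\alpha_j$.

Call a pair $(a,j)$ *far* if $a\notin N_j$. Far pairs satisfy
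$$\alpha_j+\|a\|\le201\|a-a_j\|,\qquad\|a_j^*-a_j\|\le\tfrac12\|a-a_j\|.\tag{7}$$
Define
$$\mathcal L=\sum_{(a,j)\text{ far}}p_{aj}\|a-a_j\|^2.$$

*Step 1: $\mathcal L\le C\xi^2$.* For each $j$, move all the mass $p_{aj}$ outside $N_j$ to $a_j^*$, and call the result $p'_{aj}$. The matrices $P'_a=\sum_jp'_{aj}v_jv_j^\top$ are feasible. Since
$$\Gamma_X(P)=\sum_j\alpha_j^2-\sum_{a,j}p_{aj}\|a-a_j\|^2,$$
(7) gives $\Gamma_X(P')-\Gamma_X(P)\ge\frac34\mathcal L$. Put $D=\sum_a(P_a-P'_a)\otimes a$. Near-optimality of $P$ for $\Gamma_Y$ gives
$$\tfrac34\mathcal L\le\xi^2+2\langle Y-X,D\rangle\le\xi^2+2\xi\|D\|_F.\tag{8}$$

We bound the vectors $D_{ij}=D(v_i,v_j,I)\in\mathbb R^r$. On the diagonal, $D_{jj}=\sum_{a\notin N_j}p_{aj}(a-a_j^*)$. Jensen's inequality and (7) give $\sum_j\|D_{jj}\|^2\le\frac94\mathcal L$.

For the other entries, consider the vectors $\omega_j=(P_a^{1/2}v_j)_{a\in\mathcal N}$ in $\bigoplus_a\mathbb R^n$. They are orthonormal because $\sum_aP_a=I$. Write $\omega_j=x_j+y_j$, where $x_j$ consists of the blocks with $a\in N_j$. Let $A_t$ multiply block $a$ by the $t$-th coordinate of $a$.

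The vectors $x_1,\dots,x_k$ have disjoint block supports and norms at most one, and $A_tx_j=0$ for $j>k$. Hence, for $i\ne j$,
$$[D_{ij}]_t=\langle\omega_i,A_t\omega_j\rangle=\langle x_i,A_ty_j\rangle+\langle A_ty_i,\omega_j\rangle.$$
The first term vanishes for $i>k$. Apply Bessel's inequality over $i$ to the first term and over $j$ to the second. With (7), this gives
$$\sum_{i\ne j}\|D_{ij}\|^2\le4\sum_{j,t}\|A_ty_j\|^2=4\sum_{(a,j)\text{ far}}p_{aj}\|a\|^2\le C\mathcal L.$$
Thus $\|D\|_F^2\le C\mathcal L$, and (8) gives $\mathcal L\le C\xi^2$.

*Step 2: matching selected points to components.* Say that $z$ is *close* to $i\le k$ if $\|z-a_i\|\le\alpha_i/8$. By (6), each $z$ is close to at most one $i$.

We have $N_i\subseteq B_{a_i^*}$. If $B_z$ meets $B_{a_i^*}$, then $\|z-a_i^*\|\le\frac2{19}\|a_i^*\|$, so $z$ is close to $i$. Also $0\notin B_z$. It follows that $B_z$ meets $N_j$ for at most one $j\le n$.

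Match a selected $z$ to $i\le k$ if $\sum_{a\in B_z\cap N_i}p_{ai}>1/2$. Since the selected sets $B_z$ are disjoint, this is a partial matching. Let $\mathcal L_z$ be the part of $\mathcal L$ with $a\in B_z$, so that $\sum_z\mathcal L_z\le\mathcal L$. From $u_zu_z^\top\preceq\frac43Q_z$ we obtain
$$\langle u_z,v_j\rangle^2\le\tfrac43\sum_{a\in B_z}p_{aj},\qquad\sum_zu_zu_z^\top\preceq\tfrac43I.\tag{9}$$
Note also that $X(u_z,u_z,I)=\sum_j\langle u_z,v_j\rangle^2a_j$ is a convex combination of the $a_j$. There are three cases.

*(i) $z$ is matched to $i$.* Every pair $(a,j)$ with $a\in B_z$ and $j\ne i$ is far, and $\alpha_i\le2\|a\|$. By (7) and (9),
$$\sum_{j\ne i}(\alpha_i+\alpha_j)^2\langle u_z,v_j\rangle^2\le C\mathcal L_z.$$
Using Jensen's inequality for the second term below, we get
$$\alpha_i^2\|u_zu_z^\top-v_iv_i^\top\|_F^2+\|X(u_z,u_z,I)-a_i\|^2\le C\mathcal L_z.$$

*(ii) $z$ is unmatched.* The pairs with $a\in B_z$ have total mass $\operatorname{tr}Q_z\ge3/4$. Those that are not far have mass at most $1/2$ and satisfy $\alpha_j\le2\|z\|$. The far pairs therefore have mass at least $1/4$, and (7) gives $\|z\|^2\le C\mathcal L_z$. Consequently
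$$\|X(u_z,u_z,I)\|^2\le\tfrac43\sum_{a\in B_z}\sum_jp_{aj}\alpha_j^2\le C\mathcal L_z.$$

*(iii) $i\le k$ is unmatched.* If $\sum_{a\notin N_i}p_{ai}>1/4$, then $\alpha_i^2$ is at most $C$ times the part of $\mathcal L$ with $j=i$. Otherwise $\|Q_{a_i^*}\|\ge3/4$. By maximality, some selected $B_z$ meets $B_{a_i^*}$. This $z$ is close to $i$, so it is unmatched and arises from no other index. Case (ii) gives $\alpha_i^2\le4\|z\|^2\le C\mathcal L_z$.

*Step 3: summing the errors.* By (9), $\sum_z\|(Y-X)(u_z,u_z,I)\|^2\le\frac43\xi^2$. Together with Steps 1 and 2, this yields
$$\sum_{(z,i)\text{ matched}}\Big(\|b_z-a_i\|^2+\alpha_i^2\|u_zu_z^\top-v_iv_i^\top\|_F^2\Big)+\sum_{z\text{ unmatched}}\|b_z\|^2+\sum_{i\text{ unmatched}}\alpha_i^2\le C\xi^2.\tag{10}$$

If the last line of Algorithm 1 discards a matched $z$, its partner has $\alpha_i^2\le2\|b_z-a_i\|^2+2\xi^2/k$. Declare that partner unmatched. Then (10) holds for the returned list, with a larger constant. Each unmatched returned pair contributes more than $\xi^2/k$, so the list has $O(k)$ pairs.

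A matched pair contributes at most $\|b_z-a_i\|+\sqrt2\,\alpha_i\|u_zu_z^\top-v_iv_i^\top\|_F$ to $\|\hat X-X\|_*$. Unmatched terms contribute $\|b_z\|$ or $\alpha_i$. Cauchy–Schwarz and (10) give the nuclear norm bound.

Finally, $\sum_{(z,i)\text{ matched}}\lambda_iv_i\otimes u_z\otimes u_z$ lies in $\mathcal U$. Since the $v_i$ are orthonormal, (10) bounds its squared distance from $T$ by $C\xi^2$. $\square$

### A.3 Proof of Theorem 1

Condition on Lemma 1, on Lemma 2(a) for $S_1$, and on $\|S_1F\|\le4\sigma$, which follows from (G1). We show that the loop preserves $\|Y-X\|_F\le\xi$. This holds initially.

The convex hull of $\mathcal W$ contains the ball of radius $1/2$. Expanding the third factors of a nuclear decomposition, we can write
$$X-\hat X=\sum_wM_w\otimes w\quad\text{with}\quad\sum_w\|M_w\|_*\le2\|X-\hat X\|_*.$$
This choice is strictly feasible. The new error $H=Y_{\rm new}-X$ therefore satisfies $\|S_1H\|\le9\sigma$ and, by Lemma 3,
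$$\|H\|_*\le3\|X-\hat X\|_*+\xi\le C\sqrt k\,\xi.$$
Lemma 2(a) holds for all $H$, so it applies although $H$ depends on $S_1$. It gives
$$\|H\|_F\le18\sigma+C\sqrt{k/s}\,\xi\le\xi/2.$$
At termination, $\|Y-X\|_F\le\xi\le72\sigma$.

Let $M^*$ be the point of the final space $\mathcal U$ nearest to $\bar T$. Lemma 3 gives $\|M^*-\bar T\|_F\le C\sigma$. Both $\mathcal U$ and $M^*$ are independent of $\Omega$. Apply (G2) to the span of the $O(k)$ vectors $u_z\otimes u_z$, and (G1) to $(M^*-\bar T)_{(1)}$. By the minimality of $T_0$,
$$\|T_0-M^*\|_F\le2\|(T_0-M^*)_{(1)}\Omega\|_F\le4\|(M^*-\bar T)_{(1)}\Omega\|_F\le C\sigma.\tag{11}$$
Hence $\|T_0-T\|_F\le C\sigma$.

We used five events, each failing with probability at most $\delta/20$. There are $O(\log(2k\lambda_{\max}/\epsilon))$ iterations. Each solves two strictly feasible semidefinite programs of polynomial size, since $2^{O(r)}=(n/\delta)^{O(1)}$. $\square$

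### A.4 Analysis of the projected power method

In the next two lemmas, write $x_j=\langle x,v_j\rangle$ and $\ell(x)=(\sum_j\lambda_j^2x_j^2)^{1/2}$.

**Lemma 4.** *Assume (6), and suppose that*
$$\|\tilde X-X\|\le\gamma\lambda_{\min},\qquad\big|\|Z^\top x\|-\ell(x)\big|\le\gamma(\ell(x)+\lambda_{\min})\quad\text{for all unit }x.\tag{12}$$
*Let $\mu=\|a\|\ge\lambda_{\min}/2$. If $\|a-a_i\|\le\gamma\alpha_i$ for some $i$, then $a$ is accepted. Conversely, if $a$ is accepted, there is a unique $i\le k$ with $\|a-a_i\|^2\le6\beta\mu^2$. The set $K_a$ is then convex, contains $\pm v_i$, and satisfies*
$$\sum_{j\ne i}\max(\lambda_i,\lambda_j)^2x_j^2\le(\lambda_i/100)^2\qquad(x\in K_a).\tag{13}$$

*Proof.* We compare $q_a$ with
$$q^0(x)=\sum_j\|a-a_j\|^2x_j^2=\sum_j\alpha_j^2x_j^2-2X(x,x,a)+\mu^2\|x\|^2.$$
For unit $x$, (6) and (12) give
$$\big|\|Z^\top x\|^2-\ell^2\big|\le3\gamma(\ell+2\mu)^2,\qquad\Big|\ell^2-\sum_j\alpha_j^2x_j^2\Big|\le\gamma\ell^2,\qquad2|(\tilde X-X)(x,x,a)|\le4\gamma\mu^2.$$
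These errors sum to at most $19\gamma(\ell^2+\mu^2)$. Since $\ell^2\le4q^0+4\mu^2$, the sum is at most $\beta(q^0+\mu^2)$. Thus, for all $x$,
$$\tfrac12q^0(x)\le q_a(x)\le2q^0(x)+2\beta\mu^2\|x\|^2.\tag{14}$$
In particular, $q_a$ is positive semidefinite, so $K_a$ is convex. Taking $x=v_i$ proves the first claim.

If $a$ is accepted, some unit $x$ has $q^0(x)\le6\beta\mu^2$. Hence $\|a-a_i\|^2\le6\beta\mu^2$ for some $i$, and necessarily $i\le k$. Then $\mu\le1.01\lambda_i$ and $q_a(\pm v_i)\le14\beta\mu^2$.

By (6), $\|a-a_j\|\ge\frac13\max(\lambda_i,\lambda_j)$ for $j\ne i$, which gives uniqueness. On $K_a$, (14) gives $q^0\le30\beta\mu^2$. The left side of (13) is therefore at most $270\beta\mu^2\le10^{-4}\lambda_i^2$. $\square$

**Lemma 5.** *In the setting of Lemma 4, let $a$ be accepted with index $i$. Suppose every contraction $y$ computed in line 1 of Algorithm 3 satisfies $\|y-T(I,u,u)\|\le\eta\|u\|^2$. Then the recorded pair satisfies*
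$$\|u-v_i\|\le6\eta/\lambda_i,\qquad|\hat\lambda-\lambda_i|\le15\eta.$$

*Proof.* Let $e=\min_\pm\|u\pm v_i\|$. The initial vector is a unit vector in $K_a$, so $e\le1/10$ by (13). Whenever $u\in K_a$ and $e\le1/10$, (13) gives
$$\|y-\lambda_iu_i^2v_i\|\le\Big(\sum_{j\ne i}\lambda_j^2u_j^4\Big)^{1/2}+2\eta\le\frac{\lambda_ie}{100}+2\eta.\tag{15}$$
Since $u_i^2\ge0.81$, it follows that
$$\big\|y/\|y\|-v_i\big\|\le e/40+5\eta/\lambda_i.$$
Projection onto $K_a$ does not increase the distance to $v_i\in K_a$. So $e\le1/10$ persists, and the recursion gives the bound on $u$. One more application of (15) gives $|\hat\lambda-\lambda_i|\le2.11\lambda_ie+2\eta\le15\eta$. $\square$

**Proof of Theorem 2.** Condition on the events in the proof of Theorem 1. The residuals $\bar X-Y$ and $\bar T-T_0$ have Frobenius norm $O(\sigma)$ and are independent of $S_2$ and $S_3$. By Lemmas 1 and 2(b), for a large enough constant in $s$,
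$$\|\tilde X-X\|\le2\|E_{(1)}\|+\frac{C\sigma}{\sqrt s}\le\gamma\lambda_{\min},\qquad\|\tilde T-T\|\le\|E\|+\frac{C\sigma}{\sqrt s}\le\eta.$$
We have $\|T_{(1)}^\top x\|=\ell(x)$. Apply (G2) to the row space of $T_{(1)}$, and (G1) to $E_{(1)}$. This gives the second part of (12). By a union bound, all the events used hold with probability at least $1-\delta$.

The bound on $\|\tilde T-T\|$ covers all contractions at once. By Lemmas 4 and 5, every run of line 1 approximates a component, and every component is approximated by some run. Line 2 thus keeps exactly one pair $(\hat\lambda_i,u_i)$ per component.

In line 3, the choice $w_i=v_i$ meets the distance constraints and has matrix norm one. Projecting these vectors onto the span of the $u_i$ preserves the constraints and does not increase the norm. Within that span, the constraint set has Frobenius diameter at most $\sqrt k$, and the matrix norm is 1-Lipschitz. Projected subgradient descent therefore reaches norm $3/2$ in $O(k)$ steps, in total time $O(nk^2+k^4)$.

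The resulting vectors satisfy $\|w_i-v_i\|\le14\eta/\lambda_i$. Hence $h_i=\hat v_i-v_i$ has norm at most $28\eta/\lambda_i$, and $\|[\hat v_1,\dots,\hat v_k]\|\le2$. Now use
$$\hat v_i^{\otimes3}-v_i^{\otimes3}=h_i\otimes v_i\otimes v_i+\hat v_i\otimes h_i\otimes v_i+\hat v_i\otimes\hat v_i\otimes h_i.\tag{16}$$
By Cauchy–Schwarz, $\|\sum_ix_i\otimes y_i\otimes z_i\|\le\max_i\|x_i\|\cdot\|[y_i]\|\cdot\|[z_i]\|$ for any families of vectors, and likewise in the other modes. Therefore
$$\Big\|T-\sum_i\hat\lambda_i\hat v_i^{\otimes3}\Big\|\le4\cdot15\eta+(1+2+4)\cdot28\eta\le\epsilon.$$
This proves (4). The running time is polynomial because $s=O(n^2)$ and $\mathcal N$ has polynomial size. $\square$

**Decoding without the unfolding condition.** The bound $\|\tilde T-T\|\le\eta$ used only the first condition in (3). Exhaustive search over a net finds an orthogonal tensor $T'=\sum_{j\le k}\mu_ju_j^{\otimes3}$, with $\mu_j>0$, within $2\eta$ of $\tilde T$. Then
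$$\Big\|\sum_j\mu_j\langle u_j,v_i\rangle u_ju_j^\top-\lambda_iv_iv_i^\top\Big\|\le3\eta.$$
The inequalities of Weyl and Davis–Kahan give an index $j$ with $|\mu_j\langle u_j,v_i\rangle-\lambda_i|\le3\eta$ and $\|u_j-v_i\|\le10\eta/\lambda_i$. So $T'$ yields an $\epsilon$-decomposition. General perturbation bounds of this kind appear in [19].

### A.5 Proof of Theorem 3

Let $W$ be a standard Gaussian element of the space of symmetric tensors. By (G4) and (2), for $\tau\le c\sigma n^{-3/2}$ the tensor $2\tau W$ is admissible noise with probability at least $0.99$.

For each input distribution below, we fix the randomness of the sketch and decoder by averaging. The success probability is then at least $0.65$. The sketch is equivalent to an orthogonal projection $\Pi$ of rank at most $m$ on symmetric tensors. We use Fano's inequality in the following form. If every fixed output succeeds with prior probability at most $p$, then the mutual information between the parameter and the sketch is at least
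$$0.65\log(1/p)-\log2.\tag{17}$$

**The noise term.** Put $\lambda=\lambda_{\min}$, $\phi=8\epsilon/\lambda$ and $\tau=c\sigma n^{-3/2}$. Choose $e^{cn}$ unit vectors at mutual distance at least $1/2$, all orthogonal to $e_1$ and to $e_1+\dots+e_k$. Let $\theta$ be uniform among them. Let $R_\theta$ rotate $e_1$ toward $\theta$ by the angle $\phi$, fixing the orthogonal complement of their plane. Define
$$T_*=\lambda\sum_{i\le k}e_i^{\otimes3},\qquad D_\theta=\lambda\sum_{i\le k}(R_\theta e_i)^{\otimes3}-T_*.$$
The identity (16) gives $\|D_\theta\|_F\le3\lambda\|R_\theta-I\|_F\le34\epsilon$.

The trace vector of $D_\theta$ is
$$t=\sum_jD_\theta(I,e_j,e_j)=\lambda(R_\theta-I)(e_1+\dots+e_k)=\lambda(R_\theta-I)e_1,$$
so $\|t\|\le8\epsilon$. Write $D_\theta=D_\theta^\circ+D'_\theta$, where $D'_\theta=\frac3{n+2}\mathrm{Sym}(t\otimes I)$. Then $D^\circ_\theta$ is traceless, the two parts are orthogonal, and $\|D'_\theta\|_F^2=3\|t\|^2/(n+2)$. For large $n$, this gives $\|D'_\theta\|_F\le c_0\epsilon/2$.

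Let $O$ be a Haar orthogonal matrix acting on all three modes, and take
$$T=O\cdot(T_*+D_\theta),\qquad E=\tau W-O\cdot D'_\theta.$$
This input is admissible with probability at least $0.99$, and $\bar T=O\cdot T_*+O\cdot D^\circ_\theta+\tau W$.

Reveal $O$ to the decoder. For $\theta\ne\theta'$, the vector $R_\theta e_1$ is at distance at least $\frac12\sin\phi>2\epsilon/\lambda$ from $R_{\theta'}e_1$. It is at distance greater than one from every other $R_{\theta'}e_j$. Given $O$, a fixed output therefore succeeds for at most one $\theta$. By (17), applied conditionally on $O$, $I(\theta;\Pi\bar T\mid O)\ge cn$.

The traceless symmetric tensors form an irreducible representation of the orthogonal group, of dimension $\binom{n+2}3-n\ge n^3/6$. By Schur's lemma, the second moment of $O\cdot D^\circ_\theta$ is a multiple of the identity on this space. Bounding the information by the divergence from the law of $\Pi(O\cdot T_*+\tau W)$ gives
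$$I(\theta;\Pi\bar T\mid O)\le\frac{\mathbb E\|\Pi(O\cdot D^\circ_\theta)\|_F^2}{2\tau^2}\le\frac{3m(34\epsilon)^2}{n^3\tau^2}\le\frac{Cm\epsilon^2}{\sigma^2}.$$
Thus $m\ge cn\sigma^2/\epsilon^2$.

**The rank term.** Let all eigenvalues equal $\lambda_{\max}$, and put $\rho=\epsilon/\lambda_{\max}\le1/n$. Let $(v_1,\dots,v_k)$ be a uniformly random orthonormal frame. Take $E=\tau W$ with $\tau=c\epsilon n^{-3/2}$.

For $i\le\lceil k/2\rceil$, given its predecessors, $v_i$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. It falls within $\rho$ of one of $k$ fixed vectors with probability at most $k(2\rho)^{n/3}$. For large $n$, a fixed output therefore succeeds with probability $p\le\rho^{nk/10}$.

The Gaussian channel bound shows that the information in the sketch is at most
$$\frac m2\log\Big(1+\frac{k\lambda_{\max}^2}{\tau^2}\Big)\le Cm\log\frac1\rho.$$
Comparing with (17) gives $m\ge cnk$. $\square$

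## Appendix B. The fast variant

We prove Theorem 4 by replacing each dense or semidefinite step. Take $r=\Theta(\log 2n)$ to be a power of two, and condition on Lemma 1 with $\delta=1/100$. Its proof does not use $\delta\ge e^{-n}$. All constants below are chosen so that the total failure probability is at most $0.1$.

### B.1 Estimating the contracted tensor

We use a two-sided matrix sketch [20, 21]. Let $A=\bar X_{(1)}$ and $s=\lceil Cr^8d\rceil$. Store $A\Psi$ and $\Phi^\top A$, where $\Psi$ and $\Phi$ are Gaussian with $s$ and $Cs$ columns. Both the length and the cost of a rank-1 update are $\tilde O(nd)\le\tilde O(m)$.

Let $Q$ be an orthonormal basis of the range of $A\Psi$, and put $\Pi=I-QQ^\top$. Define $Y$ by
$$Y_{(1)}=Q(\Phi^\top Q)^\dagger\Phi^\top A=A-\Pi A+Q(\Phi^\top Q)^\dagger\Phi^\top\Pi A.$$
Let $V_0$ be an orthonormal basis of the row space of $X_{(1)}$. Since $\Pi A\Psi=0$,
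$$\Pi A=\Pi F_{(1)}-\Pi F_{(1)}\Psi(V_0^\top\Psi)^\dagger V_0^\top.$$
By (G2), the matrices being pseudoinverted have full rank, and both pseudoinverses have norm at most $2$. Apply (G1) to $F_{(1)}\Psi$ and then to $(\Pi A)^\top\Phi$. The error $H=Y-X$ satisfies
$$\|H\|_F\le C\sigma,\qquad\|H_{(1)}\|\le C\Big(\|E_{(1)}\|+\frac\sigma{\sqrt s}\Big)\le\nu:=\frac{\gamma\lambda_{\min}}{6r^4}.\tag{18}$$

The row and column spaces of all slices $Y_t=Y(I,I,e_t)$ lie in one subspace of dimension at most $(r+1)s$. It can be computed in time $\tilde O(nd^2)$. The matrix of every quadratic form below preserves this subspace and is scalar on its complement. Each can therefore be diagonalized in time $\tilde O(d^3)$.

### B.2 Locating the points $a_i$

For $J\subseteq[r]$, let $\Sigma_J$ be the set of restrictions of $a_1,\dots,a_n$ to $J$. It has at most $k+1$ elements. For $a\in\mathbb R^J$, put
$$f_a(x)=\Big(\sum_{t\in J}\|Y_t^\top x-a(t)x\|^2\Big)^{1/2}.$$
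By (18), for unit $x$ this is within $\nu$ of $(\sum_j\|a-a_j|_J\|^2\langle x,v_j\rangle^2)^{1/2}$. Hence $g(a)=\min_{\|x\|=1}f_a(x)$ is within $\nu$ of $\operatorname{dist}(a,\Sigma_J)$.

A list at Hausdorff distance at most $\rho$ from $\Sigma_J$ can be *thinned* to a maximal sublist with mutual distances greater than $2\rho$. The result has at most one point within $\rho$ of each element of $\Sigma_J$. So it has at most $k+1$ points, and its Hausdorff distance from $\Sigma_J$ is at most $3\rho$.

For $J=\{t\}$, thin the spectrum of $(Y_t+Y_t^\top)/2$. By Weyl's inequality, the resulting error is at most $3\nu$. Now merge coordinates along a balanced binary tree. Given two lists with error at most $\rho$, where $\rho\ge\nu$, form all concatenations and retain those with $g(a)\le2\rho+\nu$. The retained list has error at most $4\rho$, and at most $12\rho$ after thinning.

At the root, the error is at most $3\cdot12^{\log_2r}\nu\le\gamma\lambda_{\min}/2$. Discard points of norm below $\lambda_{\min}/2$. This leaves $k$ points, one within $\gamma\alpha_i$ of each $a_i$. The time used is $\tilde O(k^2d^3)$.

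### B.3 Estimating the signal

Take $J=[r]$, and put $\rho_i=\|H(v_i,I,I)\|_F$. Then $\rho_i\le\nu$ and $\sum_i\rho_i^2\le C\sigma^2$. Starting from the point $a$ found for $a_i$, repeatedly compute a unit minimizer $u$ of $f_a$ and replace $a$ by $Y(u,u,I)$.

Suppose $h=\|a-a_i\|\le\gamma\alpha_i$. Then $f_a(v_i)\le\rho_i+h$, while $f_a(x)\ge\alpha_i\|x\|/4$ on $v_i^\perp$. The second smallest eigenvalue of the form $f_a^2$ is thus at least $\alpha_i^2/16$. For a suitable sign of $u$,
$$e:=\|u-v_i\|\le6(\rho_i+h)/\alpha_i.$$
Moreover, $\|H(u,u,I)\|\le\rho_i+\nu e$. Cauchy–Schwarz gives
$$\|X(u,u,I)-a_i\|\le\sum_{j\ne i}\|a_j-a_i\|\langle u,v_j\rangle^2\le e\,(f_a(u)+\nu+h)\le e\,(2\nu+2h).$$
The new error is therefore at most
$$\rho_i+(3\nu+2h)e\le2\rho_i+h/2\le\gamma\alpha_i.$$
After $\tilde O(1)$ rounds, the resulting vector $u_i$ satisfies $\lambda_i\|u_i-v_i\|\le C(\rho_i+\sigma/\sqrt k)$, up to sign. Thus $T$ is within Frobenius distance $C\sigma$ of $\mathcal U=\{\sum_ix_i\otimes u_i\otimes u_i\}$.

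Also store $\bar T_{(1)}\Omega$, where $\Omega^\top$ is now an independent order-two tensor sketch [22] of length $O(k^2)$, followed by a subsampled randomized Hadamard transform with $\tilde O(k)$ rows. Each of these maps preserves squared norms in expectation. With any prescribed constant probability below one, each also preserves norms on a fixed $k$-dimensional subspace up to a factor $1\pm0.1$ [23, 24].

With Markov's inequality in place of (G1), the least squares argument (11) gives $T_0\in\mathcal U$ with $\|\bar T-T_0\|_F\le C\sigma$. This block has length and update time $\tilde O(nk)$. Computing $T_0$ takes time $\tilde O(nk^2)$.

### B.4 Power iterations

By (6) and (18), condition (12) holds with $\tilde X=Y$ and $Z=Y_{(1)}$. Run Algorithm 3 from the $k$ points of Section B.2, which are all accepted. Each projection onto $K_a$ is a scalar root-finding problem in the eigenbasis of $q_a$, and costs $\tilde O(nd)$.

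It remains to supply the contractions. The $k$ runs proceed in parallel for $\tilde O(1)$ steps. For each step, store an independent batch of $\tilde O(1)$ order-three tensor sketches of $\bar T$, each of length $b'=\lceil Cn\sigma^2/\epsilon^2\rceil$. Subtracting the sketches of $T_0$ gives sketches of $R=\bar T-T_0$, in total time $\tilde O(km)$.

A tensor sketch estimates $\langle R,B\rangle$ without bias and with variance at most $C\|R\|_F^2\|B\|_F^2/b'$ [23]. By Proposition 1 of [1], the estimates of all $n$ coordinates of $R(I,u,u)$ can be computed together in time $\tilde O(n+b')$.

The $k$ queries in a step are independent of that step's batch. Take coordinatewise medians over the batch. By a union bound over coordinates, queries and steps, every estimate has Euclidean error at most
$$C\sigma\sqrt{n/b'}\,\|u\|^2\le\tfrac12\eta\|u\|^2.$$
Add $T_0(I,u,u)$, which costs $O(nk)$. Since $\|E\|\le\eta/2$, the result meets the hypothesis of Lemma 5.

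The rest of the proof of Theorem 2 applies unchanged and gives (4). The total length and update time are $\tilde O(m)$, and the total decoding time is $\tilde O(km+nd^2+k^2d^3)$. $\square$
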